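\documentclass[aps,pra,10pt,twocolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Magic can replace almost all ancillas in Pauli channel estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that magic, or non-stabilizerness, can do the work of almost all the ancillas in a Pauli channel estimation task.
With $n$ ancillas, Bell sampling reads out the error applied by an $n$-qubit Pauli channel, so stabilizer operations are optimal for every task.
We prove that they can be exponentially far from optimal as soon as a multiple of $\sqrt n$ ancillas is missing.
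For each $k\le n-200\sqrt n$ we give two sets of Pauli errors whose difference in total rate can be estimated, for any Pauli channel and with no ancilla, from $O(1/\varepsilon^2)$ uses.
Every stabilizer protocol with $k$ ancillas needs $2^{\Omega(n-k)}/\varepsilon^2$ uses, even with adaptivity, concatenation and persistent memory.
Since $O(2^{n-k}/\varepsilon^2)$ uses always suffice, this advantage is the largest possible up to the constant in the exponent.
Similar separations hold for two channels that a single use can distinguish with certainty, and for estimating all eigenvalues within a known family.
Against $(1-\gamma)n$ ancillas, for any fixed $\gamma>0$, an exponential advantage is achieved by constant-depth circuits with a constant rate of faults.
\end{abstract}
\maketitle

A central aim of quantum learning theory is to find which resources make an experiment exponentially more efficient, and how far one resource can stand in for another.
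Quantum memory is the best understood example~\cite{HKP,CCHL}.
Less is known about magic, the resource that separates universal quantum circuits from Clifford circuits.
Memory costs qubits and magic costs non-Clifford gates, so it is useful to know the rate of exchange between them.

Pauli channel estimation is a natural place to ask.
Chen, Zhou, Seif and Jiang~\cite{CZSJ} showed that $k$ ancillas allow all eigenvalues of an $n$-qubit Pauli channel to be learned from $O(n2^{n-k})$ uses, and that non-concatenating protocols need $\Omega(2^{(n-k)/3})$.
Later work sharpened and extended the lower bound~\cite{COZHJ,ChenGong,KimOh}, examined which kinds of entanglement are needed~\cite{KimOh,KJO}, and demonstrated the advantage in the laboratory~\cite{Seif}.
The protocol of Ref.~\cite{CZSJ} uses only stabilizer states, as do the standard methods for benchmarking Pauli noise~\cite{FW,Erhard,FO}.
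There are good reasons for this choice.
The channel is itself a stabilizer operation.
Stabilizer protocols are essentially optimal for the unstructured eigenvalue problem, and for $k=n$ they are optimal for every problem.
One might therefore expect magic to matter little once most of the ancillas are available.

In this work we show that this expectation is false.
For every $k\le n-200\sqrt n$ we construct a difference of two total error rates that an ancilla-free circuit of Hadamard, CNOT and Toffoli gates estimates from a constant number of uses.
A stabilizer protocol with $k$ ancillas needs $2^{\Omega(n-k)}$ uses, and $2^{(1/3-o(1))(n-k)}$ when $n-k\gg\sqrt n$.
We also give a stabilizer protocol that estimates any such quantity from $O(2^{n-k})$ uses.
The largest advantage of magic is thus $2^{\Theta(n-k)}$ throughout this range.

We then consider a limited amount of magic.
A unit of stabilizer nullity, and hence a $T$ gate, is never worth more than one ancilla.
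All our lower bounds therefore hold with $k$ replaced by the number of ancillas plus the nullity of the probe.

Finally, we give a version that tolerates noise.
It runs independent circuits on blocks of constant size, uses only classical error correction, and is exponentially faster than every noiseless stabilizer protocol with $(1-\gamma)n$ ancillas.

\textit{Preliminaries.---}
We label $n$-qubit Pauli operators $P_x$ by $x\in\F^{2n}$, so that $P_xP_a=(-1)^{\langle x,a\rangle}P_aP_x$ for the symplectic form $\langle\cdot,\cdot\rangle$.
A dot denotes the ordinary inner product over $\F$.
A Pauli channel is
\begin{equation}
\Lambda(\rho)=\sum_x p(x)P_x\rho P_x ,
\end{equation}
with error rates $p(x)$ and eigenvalues $\lambda_a=\sum_xp(x)(-1)^{\langle x,a\rangle}$.
We identify $\Lambda$ with $p$ and write $p(S)=\sum_{x\in S}p(x)$, also for signed $p$.
Each use applies an independent error $x\sim p$.
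Unless stated otherwise, protocols must succeed with probability $2/3$.

The Pauli operators that fix a pure state of $n+k$ qubits up to sign form a subspace of dimension $n+k-\nu$.
The number $\nu$ is the \emph{stabilizer nullity}.
It vanishes exactly on stabilizer states, does not increase under Clifford gates or Pauli measurements, and increases by at most one under a $T$ gate~\cite{BCHK}.

\textit{Comparison of different probe models.---}
Our lower bounds apply to the following model.

\begin{definition}
A $(k,\nu)$-protocol holds the $n$ system qubits, $k$ ancillas and unlimited classical memory.
Before, between and after the uses of $\Lambda$ it applies adaptively chosen quantum instruments.
These must have Kraus decompositions such that, for every possible sequence of Kraus operators and errors, the pure state entering each use has nullity at most $\nu$.
A \emph{stabilizer protocol} is one with $\nu=0$.
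\end{definition}

Stabilizer protocols include all Clifford circuits with concatenation, mid-circuit measurement and feedforward.
Their ancillas may stay coherent for the whole experiment.
They also include protocols that prepare a stabilizer state for each use and measure the output with an \emph{arbitrary} POVM.
Allowing $\nu$ $T$ gates between complete resets gives a $(k,\nu)$-protocol.

\begin{lemma}\label{le:coset}
A $(k,\nu)$-protocol with $N$ uses can be simulated exactly by a classical algorithm with $N$ rounds.
In each round the algorithm adaptively chooses a subspace $K\subseteq\F^{2n}$ with $\dim K\ge n-k-\nu$ and receives the coset $x+K$ for a fresh $x\sim p$.
\end{lemma}

\begin{proof}
The algorithm stores the current state vector $\ket\psi$ and simulates the instruments by the Born rule.
Let $K$ be the set of $a$ with $(P_a\otimes I)\ket\psi=\pm\ket\psi$.
Acting trivially on the ancillas imposes $2k$ linear conditions, so $\dim K\ge(n+k-\nu)-2k$.
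Up to a phase, $(P_x\otimes I)\ket\psi$ depends only on $x+K$.
\end{proof}

The subspace in this proof is isotropic, that is, its elements commute.
Conversely, for any isotropic $K$ of dimension $n-k$, a stabilizer protocol with $k$ ancillas can obtain $x+K$.
It entangles the ancillas with the logical qubits of the code stabilized by $K$ and measures all stabilizers afterwards.
Hence $k+\nu$ ancillas can simulate any $(k,\nu)$-protocol.

The closest earlier results on magic concern quantum states.
Kwon~\cite{Kwon} hid data from stabilizer measurements in mixtures of stabilizer states, and Ref.~\cite{Gaps} studies exponential gaps in that setting.
For estimating Pauli observables, Refs.~\cite{Xu,SLH} study when Clifford measurements are optimal and exhibit polynomial gaps.
Those gaps lie in the measurement.
Here no measurement helps a stabilizer probe, and the gap must survive nearly $n$ Bell pairs.

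\textit{Upper bounds.---}
Fix an integer $d$, the number of missing ancillas, with
\begin{equation}\label{eq:par}
200\sqrt n\le d\le n,\qquad r=\lfloor d/3\rfloor-1,\qquad m=n-r .
\end{equation}
Split the system into registers of $r$ and $m$ qubits.
Write an error as $x=(w,u,v)\in\F^r\times\F^m\times\F^n$, where
\begin{equation}
P_x\propto(X^w\otimes X^u)Z^v .
\end{equation}
Let $Q:\F^r\to\F^m$ have independent coordinates, each a uniformly random polynomial of degree at most two without constant term.
Put
\begin{equation}
g(z)=(z,Q(z)),\qquad \Delta_s(z)=g(z)+g(z+s).
\end{equation}
For fixed $s$, the map $\Delta_s$ is affine.
Let $s(u)$ be the first $r$ bits of $u$, replaced by $10\cdots0$ if they all vanish.
Let $f:\F^m\to\F$ be drawn from a $12n^2$-wise independent family.
For $b\in\F$ define
\begin{equation}
S_b=\{(0,u,v):\ v\cdot\Delta_{s(u)}(z)=f(u)+b\ \ \forall z\}.
\end{equation}
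The quantity to be estimated is
\begin{equation}
\Theta_d(\Lambda)=p(S_0)-p(S_1).
\end{equation}
With probability at least $0.9$, the choice of $Q$ and $f$ makes both Theorem~\ref{th:upper} and Theorem~\ref{th:lower} true.
We fix such a choice and make it public.
Both functions can be evaluated in polynomial time.

Let $U$ apply Hadamard gates to the first register and then map $\ket{z,y}\mapsto\ket{z,y+Q(z)}$.
The second step uses $O(nr^2)$ CNOT and Toffoli gates and no workspace.

\medskip
\noindent\textbf{Algorithm 1} (ancilla-free estimation of $\Theta_d$).
\begin{enumerate}[nosep]
\item Prepare $U\ket{0^n}=2^{-r/2}\sum_z\ket{z,Q(z)}$.
\item Apply $\Lambda$, and then $U^\dagger$.
\item Measure in the computational basis to get $(y,u')$.
\item Record the sign $(-1)^{f(u')+y\cdot s(u')}$.
\item Repeat $N$ times and return the average sign.
\end{enumerate}

\begin{theorem}\label{th:upper}
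If the error lies in $S_b$, the recorded sign is $(-1)^b$ with certainty.
For every Pauli channel and every $\varepsilon\ge2^{-d/4}$, Algorithm~1 estimates $\Theta_d$ to $\pm\varepsilon$ with probability $1-\delta$ from $N=\lceil8\varepsilon^{-2}\ln(2/\delta)\rceil$ uses.
\end{theorem}

\begin{proof}
Let $\varphi(x)$ be the expected sign given the error $x$.
If $w=0$, the state just before the last Hadamard gates is
\begin{equation}
2^{-r/2}\sum_z(-1)^{v\cdot g(z)}\ket z\otimes\ket u .
\end{equation}
Thus $u'=u$, and $(-1)^{y\cdot s(u)}$ is the outcome of measuring $X^{s(u)}$.
This gives
\begin{equation}\label{eq:phi}
\varphi(0,u,v)=(-1)^{f(u)}\E_z(-1)^{v\cdot\Delta_{s(u)}(z)} .
\end{equation}
An affine Boolean function is constant or balanced.
So Eq.~\eqref{eq:phi} equals $(-1)^b$ on $S_b$ and zero elsewhere.
For $w\ne0$, Appendix~\ref{app:upper} shows that $|\varphi(x)|\le2^{-d/4-1}$.
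The bias is therefore at most $\varepsilon/2$, and Hoeffding's inequality completes the proof.
\end{proof}

The probe is a quantum fingerprint~\cite{BCWW} of the $Z$ error.
The readout is the hidden matching protocol~\cite{BJK,GKKRW}, with the matching $z\leftrightarrow z+s(u)$ announced by the $X$ error after the probe has been chosen.
The point of using a quadratic map is that all $2^{r-1}$ edges of a matching agree once fewer than $r$ linear conditions hold.
The sets $S_b$ are consequently so dense that knowing an error lies in one of them does not make up for the missing syndrome bits.

The next bound limits what any resource can gain over stabilizer protocols.
Its proof, in Appendix~\ref{app:upper}, is a variance calculation in the style of classical shadows~\cite{Shadows}.

\begin{proposition}\label{pr:stab}
For any known $\phi:\F^{2n}\to[-1,1]$, a non-adaptive stabilizer protocol with $k\le n$ ancillas estimates $\sum_xp(x)\phi(x)$ to $\pm\varepsilon$ from $O(2^{n-k}/\varepsilon^2)$ uses.
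\end{proposition}

\textit{Lower bounds.---}
Set
\begin{equation}\label{eq:h}
\tau=\lceil(3nr)^{1/3}\rceil,\qquad h=2^{5\tau+16-r}.
\end{equation}
Equation~\eqref{eq:par} implies $d\ge40000$ and $\tau\le d/34+1$.
Hence
\begin{equation}
1/h\ge2^{d/6},\qquad 1/h=2^{d/3-O((nd)^{1/3})}.
\end{equation}

\begin{theorem}\label{th:lower}
Consider $(k,\nu)$-protocols with $k+\nu\le n-d$.
\begin{enumerate}[label=(\Alph*)]
\item Estimating $\Theta_d$ to $\pm\varepsilon$ for every Pauli channel, with $\varepsilon\le1/8$, requires $N=\Omega(1/(h\varepsilon^2))$.
\item There are two known Pauli channels that one round of Algorithm~1 distinguishes with certainty, but that these protocols need $N=\Omega(1/\sqrt h)$ to distinguish.
\item There is a known family of $4^n$ Pauli channels for which $O(n)$ runs of the circuit in Algorithm~1 determine all eigenvalues, but for which these protocols need $N=\Omega(1/h)$ to estimate all eigenvalues to $\pm1/200$.
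\end{enumerate}
\end{theorem}

For example, with $0.99n$ ancillas a stabilizer protocol needs $2^{\Omega(n)}$ uses to do what magic does in one use without ancillas.
With $n-\lceil200\sqrt n\rceil$ ancillas it still needs $2^{\Omega(\sqrt n)}$.
The errors of the channels in (B) can be sampled in polynomial time.
Part (C) concerns the task of Ref.~\cite{CZSJ}.
A restriction to a family is necessary there, since the unstructured task is hard for all ancilla-free probes~\cite{CZSJ,COZHJ}.

\begin{proof}[Sketch of the proof]
By Lemma~\ref{le:coset}, we must show that $x+K$ says little about whether $x\in S_0$ or $x\in S_1$, for every $K$ of dimension $d$.
Directions in $K$ that change $u$ scramble the answer through $f$.
The remaining directions are pure $Z$ errors.
One of them flips the answer while keeping $x$ in $S_0\cup S_1$, unless some $\Delta_{s(u)}(z)$ is orthogonal to all of them.
We show that such collisions are rare for all subspaces at once.
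The key fact is that a $D$-dimensional space of symmetric matrices over $\F$ contains matrices $zz^T+z'z'^T$ for only $2^{O(\sqrt D)}$ values of $z+z'$.
Collisions at many shifts therefore impose many independent conditions on $Q$, enough for a union bound.
The full proof is in Appendix~\ref{app:lower}.
\end{proof}

Because Theorem~\ref{th:upper} makes no assumption on the channel, one task can display the whole trade-off.

\begin{corollary}
Let $d_0=\lceil200\sqrt n\rceil\le n$.
Consider estimating $\Theta_d$ to $\pm1/8$ for all $d=d_0,2d_0,4d_0,\ldots$ up to $n$, for an arbitrary Pauli channel.
Without ancillas, $O(\log n\log\log n)$ uses suffice.
For every $k\le n-d_0$, the best stabilizer protocol with $k$ ancillas takes $2^{\Theta(n-k)}$ uses.
\end{corollary}

\begin{proof}
There are at most $\log_2n$ quantities.
The upper bounds follow from Theorem~\ref{th:upper}, and from Proposition~\ref{pr:stab} by taking medians.
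For the lower bound, apply Theorem~\ref{th:lower}(A) to the largest listed $d\le n-k$, which is at least $(n-k)/2$.
\end{proof}

\textit{Applications to noisy shallow circuits.---}
Algorithm~1 uses a deep circuit, and one fault can spoil its answer.
Local noise destroys many learning advantages unless the object being learned has some error-correcting structure~\cite{CGK}.
We supply such structure classically.
We run the circuit separately on blocks of constant size and consider channels for which the block outcomes form a codeword.

\begin{theorem}\label{th:robust}
For every $\gamma\in(0,1]$ there are constants $n_0$ and $\eta,c>0$ such that the following holds for all large $n$ divisible by $n_0$.
There are a set $\mathcal E$ of Pauli errors and an efficiently computable map $\omega:\mathcal E\to\F^{n'}$, with $n'\le n$.
The task is to estimate all correlators
\begin{equation}
c_a=\sum_{x\in\mathcal E}p(x)(-1)^{a\cdot\omega(x)},\qquad a\in\F^{n'},
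\end{equation}
to $\pm1/5$, for any $p$ supported on $\mathcal E$.
\begin{enumerate}[label=(\Alph*)]
\item An ancilla-free protocol acting separately on blocks of $n_0$ qubits succeeds with $O(n)$ uses. It does so even if, in each use, each block independently fails with probability at most $\eta$ and returns an arbitrary outcome.
\item Every noiseless $(k,\nu)$-protocol with $k+\nu\le(1-\gamma)n$ needs $\Omega(2^{cn})$ uses.
\end{enumerate}
\end{theorem}

A block contains a constant number of operations.
Part (A) therefore covers independent stochastic faults at a constant rate in every preparation, gate and measurement.
The lower bound allows probes that are entangled across all blocks.
The proof is in Appendix~\ref{app:robust}.

\textit{Summary and outlook.---}
Stabilizer protocols are optimal for Pauli channels with $n$ ancillas, but they can lose a factor $2^{\Theta(n-k)}$ with $k\le n-200\sqrt n$ ancillas.
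They lose it to a polynomial-time protocol with no ancilla at all.
A lower bound proved only for Clifford benchmarking thus need not show that a task requires quantum memory.

The error sets here are designed for the separation, and the constants are far too large for an experiment.
It would be valuable to find a physical noise model with the same behavior.
Two quantitative questions also remain.
The best constant in the exponent lies between $1/3$ and $1$.
We do not know whether a superpolynomial advantage exists when $\log n\ll n-k\ll\sqrt n$.
Our construction stops at $\sqrt n$ because there are only $r(r+1)/2$ independent quadratic forms in $r$ variables.

\onecolumngrid
\appendix

\section{Details about the upper bounds}\label{app:upper}

\subsection{Errors that flip the first register}

Here we finish the proof of Theorem~\ref{th:upper}.
Let $B(w,z)=Q(w+z)+Q(w)+Q(z)$.
The coordinates of $B$ are independent, uniformly random alternating forms.
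So for fixed $w\ne0$, the map $B(w,\cdot)$ is a uniformly random linear map from $\F^r/\{0,w\}$ to $\F^m$.
Let $B'$ denote its first $r$ coordinates, and put $j=\lceil\sqrt r\rceil$.
We require, for every $w\ne0$,
\begin{equation}\label{eq:kernels}
\ker B(w,\cdot)=\{0,w\},\qquad \dim\ker B'(w,\cdot)\le j .
\end{equation}
Since $m\ge2r+3$, the first condition fails for some $w$ with probability at most $2^r2^{r-1}2^{-m}\le1/16$.
The quotient $\F^r/\{0,w\}$ has at most $4\cdot2^{j(r-1-j)}$ subspaces of dimension $j$, and $B'$ vanishes on each with probability $2^{-jr}$.
The second condition thus fails for some $w$ with probability at most $4\cdot2^{r-j^2-j}\le2^{2-j}$.

For a general error, the state just before the last Hadamard gates is
\begin{equation}
2^{-r/2}\sum_z(-1)^{v\cdot g(z)}\ket{z+w}\ket{u_z},\qquad u_z=u+Q(w)+B(w,z).
\end{equation}
The recorded sign is the outcome of the observable $\sum_{u'}(-1)^{f(u')}X^{s(u')}\otimes\ket{u'}\!\bra{u'}$.
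The term indexed by $z$ contributes to its expectation only if $u_{z+s(u_z)}=u_z$.
This means $B(w,s(u_z))=0$, which forces $s(u_z)=w$.
The first $r$ bits of $u_z$ must then take one of at most two values.
By Eq.~\eqref{eq:kernels}, this happens for at most $2^{j+1}$ values of $z$.
Hence $|\varphi(x)|\le2^{j+1-r}\le2^{-d/4-1}$.

\subsection{Proof of Proposition~\ref{pr:stab}}

For $k=n$ use Bell sampling.
Otherwise choose a uniformly random isotropic $K$ of dimension $e=n-k$ and obtain $x+K$.
Let $\bar\phi$ be the uniform average of $\phi$ and let $\xi=\phi-\bar\phi$, so that $|\xi|\le2$.
Compute $T=\sum_{a\in K}\xi(x+a)$.
Each nonzero $a$ lies in $K$ with probability $\pi=(2^e-1)/(4^n-1)\le1/3$.
Therefore $\E_KT=(1-\pi)\xi(x)$, and $\bar\phi+T/(1-\pi)$ is unbiased.

It remains to show $\E_KT^2=O(2^e)$.
In the expansion of $T^2$, the pairs $(a,a')$ with $a=0$, $a'=0$ or $a=a'$ contribute $O(2^e)$.
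If $e\ge2$ there are at most $4^e$ other pairs.
By symplectic symmetry, a random one is uniform over all pairs of distinct, nonzero, commuting labels.
There are $(4^n-1)(4^n/2-2)=\Omega(16^n)$ such pairs.
The matrix $(-1)^{\langle a,a'\rangle}$ has operator norm $2^n$, and $\xi$ sums to zero.
Consequently
\begin{equation}
\Big|\sum_{\langle a,a'\rangle=0}\xi(x+a)\xi(x+a')\Big|
=\frac12\Big|\sum_{a,a'}(-1)^{\langle a,a'\rangle}\xi(x+a)\xi(x+a')\Big|\le2\cdot8^n .
\end{equation}
Removing the degenerate pairs changes this sum by $O(4^n)$.
Hence $\E_KT^2=O(2^e+4^e2^{-n})=O(2^e)$, and Chebyshev's inequality gives the claim. \qed

\section{Proof of the lower bounds}\label{app:lower}

\subsection{A reduction to a single coset}

Write $p^K$ for the distribution of $x+K$.
We use natural logarithms in the relative entropy, together with the bound $\KL(p\|q)\le\sum(p-q)^2/q$.

\begin{lemma}\label{le:test}
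Suppose a $(k,\nu)$-protocol with $N$ uses accepts $p$ and rejects every member of a family $\{p_a\}$, each with probability at least $2/3$.
Let $K$ range over all subspaces with $\dim K\ge n-k-\nu$.
\begin{enumerate}[label=(\roman*)]
\item If $\E_a\KL(p^K\|p_a^K)\le\kappa$ for all $K$, then $N\ge2/(9\kappa)$.
\item If, for some $a$, the total variation distance between $p^K$ and $p_a^K$ is at most $\kappa$ for all $K$, then $N\ge1/(3\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pass to the classical algorithm of Lemma~\ref{le:coset}.
Its transcripts under $p$ and $p_a$ are at total variation distance at least $1/3$.
By Pinsker's inequality their relative entropy is at least $2/9$.
By the chain rule it equals $\sum_{i=1}^N\E\KL(p^{K_i}\|p_a^{K_i})$, where the chosen subspaces $K_i$ are distributed as under $p$.
That distribution does not depend on $a$, so averaging over $a$ gives (i).
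For (ii), couple the two runs so that they first differ in each round with probability at most $\kappa$.
\end{proof}

\subsection{A bound on low-rank matrices in a subspace}

Let $\mathrm{Sym}_r$ be the space of symmetric $r\times r$ matrices over $\F$.
Put $M(z,z')=zz^T+z'z'^T$.
This matrix has rank at most two, and its diagonal is $z+z'$.

\begin{lemma}\label{le:disjoint}
Suppose a subspace $W\subseteq\mathrm{Sym}_r$ contains $F$ nonzero matrices of rank at most two whose column spaces pairwise intersect in $\{0\}$.
Then $F\le2^{5+\sqrt{6\dim W}}$.
\end{lemma}

\begin{proof}
Write $\ell=\log_2F$.
We prove by induction on $F\ge32$ that $\dim W\ge(\ell-5)^2/6$.

Choose $y\in\F^r$ uniformly.
A symmetric $M$ satisfies $My=0$ exactly when $y$ is orthogonal to its column space.
For our matrices these events have probability $1/4$ or $1/2$, and they are pairwise independent.
The number $F'$ of events that occur has mean in $[F/4,F/2]$ and variance at most $F/4$.
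It deviates from its mean by $F/8$ or more with probability at most $16/F<1$.
So we may fix $y$ with $F/8\le F'\le5F/8$.

The other $F-F'\ge3F/8$ matrices send $y$ to nonzero vectors, which are distinct by the assumption on column spaces.
The linear map $M\mapsto My$ on $W$ therefore has rank at least $\ell-2$.
If $\ell<8$, this already proves the claim.
Otherwise, apply the induction hypothesis to the kernel of this map, which contains $F'\ge32$ of the matrices:
\begin{equation}
\dim W\ge\ell-2+\frac{(\ell-8)^2}6\ge\frac{(\ell-5)^2}6 .\qedhere
\end{equation}
\end{proof}

\begin{lemma}\label{le:shifts}
If $\dim W\le D$, the set $\Sigma(W)=\{z+z':z\ne z',\ M(z,z')\in W\}$ has at most $2^{5\sqrt D+15}$ elements.
\end{lemma}

\begin{proof}
For each $s\in\Sigma(W)$ choose one pair $\{z,z'\}$ that represents it.
Regard these pairs as the edges of a graph.
The neighbors $z'$ of a vertex $z$ satisfy $z'z'^T\in W+\mathrm{span}(zz^T)$.
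Distinct nonzero $z'$ give rank-one matrices with distinct column spaces.
By Lemma~\ref{le:disjoint}, every degree is at most $\Gamma=1+2^{5+\sqrt{6(D+1)}}$.

The column space of $M(z,z')$ lies in $\{0,z,z',z+z'\}$.
A given nonzero vector belongs to this set for at most $\Gamma+1$ edges.
A greedy choice thus yields at least $|\Sigma(W)|/(3(\Gamma+1))$ edges whose column spaces pairwise intersect in $\{0\}$.
Applying Lemma~\ref{le:disjoint} again gives
\begin{equation}
|\Sigma(W)|\le3(\Gamma+1)\,2^{5+\sqrt{6D}}\le3\cdot2^{12.5+2\sqrt{6D}}\le2^{5\sqrt D+15}.\qedhere
\end{equation}
\end{proof}

It matters that the lemma counts shifts rather than pairs.
For one fixed $s$, all $2^{r-1}$ matrices $M(z,z+s)$ lie in a space of dimension $r$.

\subsection{A bound on collisions of a random quadratic map}

For a subspace $K_0\subseteq\F^n$, let $K_0^\perp$ be its annihilator under the dot product.
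Call $(z,s)$ a \emph{collision} for $K_0$ if $s\ne0$ and $\Delta_s(z)\in K_0^\perp$.
The next lemma holds for any $1\le r<n$, with $m=n-r$ and $\tau=\lceil(3nr)^{1/3}\rceil$.

\begin{lemma}\label{le:collisions}
With probability at least $1-2^{-nr}$ over $Q$, the following holds for every subspace $K_0\subseteq\F^n$ of dimension $e\le2r$.
There is a set $E$ of at most $2^{5\tau+15}$ shifts such that at most $2^{2r-e+\tau}$ collisions $(z,s)$ have $s\notin E$.
\end{lemma}

\begin{proof}
We can write $Q(z)=R(zz^T)$ with $R:\mathrm{Sym}_r\to\F^m$ a uniformly random linear map.
Then $\Delta_s(z)=(s,R(M(z,z+s)))$.

Fix $K_0$, and let $K_0\cap(\F^r\times\{0\})$ have dimension $j$.
Extend a basis of this intersection to a basis of $K_0$ by vectors $(\alpha_i,\beta_i)$, $1\le i\le e-j$.
The $\beta_i\in\F^m$ are linearly independent.
In a collision, $(s,0)$ must be orthogonal to the intersection, which leaves at most $2^{2r-j}$ candidates $(z,s)$.
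A candidate is a collision exactly when
\begin{equation}
\beta_i\cdot R(M(z,z+s))=\alpha_i\cdot s\qquad(1\le i\le e-j).
\end{equation}

Put $D=\tau^2$.
Call an ordered $D$-tuple of candidates \emph{independent} if their matrices $M(z,z+s)$ are linearly independent.
The map $R$ takes independent uniform values on such matrices.
So all members of an independent tuple are collisions with probability $2^{-(e-j)D}$.
The expected number of independent tuples of collisions is at most $2^{(2r-e)D}$.
By Markov's inequality, the number exceeds $2^{(2r-e+\tau)D}$ with probability at most $2^{-\tau^3}\le2^{-3nr}$.
There are at most $2^{2nr}$ choices of $K_0$, so with the stated probability the number is within this bound for all of them.

Now suppose that some $K_0$ has no suitable set $E$.
Given fewer than $D$ collisions, let $W$ be the span of their matrices.
By Lemma~\ref{le:shifts}, $\Sigma(W)$ has at most $2^{5\tau+15}$ elements.
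Hence more than $2^{2r-e+\tau}$ collisions have $s\notin\Sigma(W)$, and their matrices lie outside $W$.
Choosing collisions one at a time gives more than $2^{(2r-e+\tau)D}$ independent tuples, a contradiction.
\end{proof}

\subsection{A bound on the information in a coset}

Fix $Q$ satisfying Lemma~\ref{le:collisions}.
For $s\ne0$ and $t\in\F$ define
\begin{equation}
A_s=\{\Delta_s(z):z\in\F^r\},\qquad V_{s,t}=\{v:v\cdot a=t\ \text{for all }a\in A_s\},\qquad V_s=V_{s,0}\cup V_{s,1}.
\end{equation}
The set $A_s$ is an affine space, and $V_s$ is the annihilator of its direction space.
Thus $|V_s|=2^n/|A_s|\ge2^{n-r}$.
A vector $(v_1,0)$ lies in $V_{s,\,v_1\cdot s}$, so $V_{s,0}$ and $V_{s,1}$ are both nonempty and have equal size.

Let $G=\{(0,u,v)\}$, and let $p_G$ be uniform on $G$.
Let $q_b$ be the distribution on $S_b$ that draws $u$ uniformly and then $v$ uniformly from $V_{s(u),f(u)+b}$.
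Put
\begin{equation}
\bar q=\tfrac12(q_0+q_1),\qquad \zeta=\tfrac12(q_0-q_1),\qquad p_*=\tfrac12(\bar q+p_G).
\end{equation}
Then $|\zeta|=\bar q$ pointwise, and neither $\bar q$ nor $p_*$ depends on $f$.
Explicitly,
\begin{equation}\label{eq:zeta}
\zeta(0,u,v)=2^{-m}(-1)^{f(u)}\sigma_{s(u)}(v),\qquad \sigma_s(v)=2^{-n}\sum_{a\in A_s}(-1)^{v\cdot a}.
\end{equation}

For part (C) we need several sign functions.
Let the bits $f_a(u)$, for $a\in\F^{2n}$ and $u\in\F^m$, be uniform and $12n^2$-wise independent.
One bit of a random polynomial of degree less than $12n^2$ over $\mathbb F_{2^{3n}}$ has this property.
Take $f=f_0$, and let $\zeta_a$ be defined like $\zeta$ with $f_a$ in place of $f$.

\begin{lemma}\label{le:info}
With probability at least $1-2^{-n^2}$ over the sign functions, the following hold.
For all $a$ and all subspaces $K$ with $\dim K\ge3r$,
\begin{equation}\label{eq:info}
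\sum_C|\zeta_a(C)|\le2\sqrt h,\qquad \sum_C\frac{\zeta_a(C)^2}{p_*(C)}\le8h,
\end{equation}
where $C$ runs over the cosets of $K$ that meet $G$.
Also, $|\E_u(-1)^{f_a(u)+f_{a'}(u)}|\le1/8$ whenever $a\ne a'$.
\end{lemma}

\begin{proof}
We first record a standard moment bound.
Let $\ell=3n^2$, let $\epsilon_u$ be $2\ell$-wise independent uniform signs, and let $\xi_u$ be real vectors.
Expand the power below and bound each inner product by the product of the norms.
A term has nonzero expectation only if its indices can be matched in equal pairs.
This gives
\begin{equation}\label{eq:moment}
\E\Big\|\sum_u\epsilon_u\xi_u\Big\|^{2\ell}\le(2\ell-1)!!\Big(\sum_u\|\xi_u\|^2\Big)^\ell,
\qquad\text{so}\qquad
\Pr\Big[\Big\|\sum_u\epsilon_u\xi_u\Big\|^2>2\ell\sum_u\|\xi_u\|^2\Big]\le2^{-\ell},
\end{equation}
where we used $(2\ell-1)!!\le\ell^\ell$.

Since $G$ has codimension $r$, the space $K\cap G$ contains a subspace of dimension $2r$.
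Both sums in Eq.~\eqref{eq:info} can only grow when the partition of $G$ is refined.
So we may assume that $K\subseteq G$ and $\dim K=2r$.
Fix such a $K$ and one sign function, written $f$.
Let $K_0=\{v:(0,0,v)\in K\}$ have dimension $e$, and take $E$ from Lemma~\ref{le:collisions}.
Split $\zeta=\zeta'+\zeta''$ according to whether $s(u)\in E$ or not.
A uniform $u$ gives each shift with probability at most $2^{1-r}$.
Hence
\begin{equation}\label{eq:first}
\sum_C|\zeta'(C)|\le2^{1-r}|E|\le h,\qquad |\zeta'(C)|\le\bar q(C).
\end{equation}

For $\zeta''$, summing Eq.~\eqref{eq:zeta} over a coset of $K_0$ gives
$\sigma_s(v+K_0)=2^{e-n}\sum_{a\in A_s\cap K_0^\perp}(-1)^{v\cdot a}$.
Parseval's identity on $\F^n/K_0$ then yields
\begin{equation}
\sum_{v+K_0}\sigma_s(v+K_0)^2=2^{e-n}|A_s\cap K_0^\perp|\le2^{e-n}\,\mathrm{col}(s),
\end{equation}
where $\mathrm{col}(s)$ is the number of collisions with shift $s$.

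For each $u$, define a vector $\xi_u$ indexed by the cosets $C$, with entries
\begin{equation}
\xi_u(C)=\frac{2^{-m}}{\sqrt{p_G(C)}}\sum_{v:\,(0,u,v)\in C}\sigma_{s(u)}(v).
\end{equation}
For fixed $u$, the nonempty sets $\{v:(0,u,v)\in C\}$ are exactly the cosets of $K_0$.
Also $p_G(C)=2^{2r-m-n}$.
Thus $\|\xi_u\|^2\le2^{-m}2^{e-2r}\mathrm{col}(s(u))$, and Lemma~\ref{le:collisions} gives
\begin{equation}
\sum_{u:\,s(u)\notin E}\|\xi_u\|^2\le2^{e-2r}\,2^{1-r}\,2^{2r-e+\tau}=2^{\tau+1-r}.
\end{equation}
The vectors $\xi_u$ and the set $E$ do not depend on $f$.
By Eq.~\eqref{eq:moment}, except with probability $2^{-3n^2}$,
\begin{equation}\label{eq:second}
\sum_C\frac{\zeta''(C)^2}{p_G(C)}=\Big\|\sum_{u:\,s(u)\notin E}(-1)^{f(u)}\xi_u\Big\|^2\le12n^2\,2^{\tau-r}\le h .
\end{equation}
The last step uses $n^2\le\tau^6\le2^{4\tau}$.

By Eqs.~\eqref{eq:first} and \eqref{eq:second} and the Cauchy--Schwarz inequality, $\sum_C|\zeta(C)|\le h+\sqrt h\le2\sqrt h$.
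Since $p_*\ge\bar q/2$ and $p_*\ge p_G/2$, we also have
\begin{equation}
\sum_C\frac{\zeta(C)^2}{p_*(C)}\le2\sum_C\frac{\zeta'(C)^2}{p_*(C)}+2\sum_C\frac{\zeta''(C)^2}{p_*(C)}\le4h+4h .
\end{equation}

For the last claim, apply Eq.~\eqref{eq:moment} to the signs $(-1)^{f_a(u)+f_{a'}(u)}$ and the scalars $\xi_u=2^{-m}$.
It bounds the squared correlation by $6n^22^{-m}\le1/64$.
There are at most $2^{4nr}$ subspaces $K$, $4^n$ sign functions and $16^n$ pairs.
Since $r\le n/3$, a union bound finishes the proof.
\end{proof}

The failure probabilities in Eq.~\eqref{eq:kernels} and Lemmas~\ref{le:collisions} and \ref{le:info} sum to less than $0.1$.

\subsection{Proof of Theorem~\ref{th:lower}}

Every subspace $K$ below has dimension at least $d\ge3r$, so Lemma~\ref{le:info} applies.

\medskip\noindent\emph{Part (A).}
Put $p_\pm=p_*\pm2\varepsilon\zeta$.
For $\varepsilon\le1/8$ we have $2\varepsilon|\zeta|\le\bar q/4\le p_*/2$.
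So $p_\pm$ are distributions with $p_\pm\ge p_*/2$.
Their values of $\Theta_d$ are $\pm2\varepsilon$, and an estimate to $\pm\varepsilon$ distinguishes them.
On the other hand,
\begin{equation}
\KL(p_+^K\|p_-^K)\le\sum_C\frac{(4\varepsilon\zeta(C))^2}{p_*(C)/2}\le256\,\varepsilon^2h .
\end{equation}
Lemma~\ref{le:test}(i) gives $N\ge1/(1152\,\varepsilon^2h)$.

\medskip\noindent\emph{Part (B).}
Take the channels $q_0$ and $q_1$.
They are supported on $S_0$ and $S_1$, so one round of Algorithm~1 distinguishes them with certainty.
The total variation distance between $q_0^K$ and $q_1^K$ is $\sum_C|\zeta(C)|\le2\sqrt h$.
Lemma~\ref{le:test}(ii) gives $N\ge1/(6\sqrt h)$.

\medskip\noindent\emph{Part (C).}
We plant one large eigenvalue, as in Ref.~\cite{CZSJ}, and record its position in the sign function.
Let $p_U$ be uniform on $\F^{2n}$ and let $\chi_a(x)=(-1)^{\langle x,a\rangle}$.
The family is
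\begin{equation}
p_0=\tfrac12p_*+\tfrac12p_U,\qquad p_a=p_0+\tfrac18\zeta_a+\tfrac1{64}\chi_ap_U\quad(a\ne0).
\end{equation}
Each $p_a$ is a distribution, and $p_a\ge\frac14p_*+\frac14p_U$.

For the upper bound, use each outcome $(y,u')$ to compute $T_{a'}=(-1)^{f_{a'}(u')+y\cdot s(u')}$ for every $a'\ne0$.
This statistic has mean zero under $p_*$ by Eq.~\eqref{eq:phi}.
It has mean zero under $p_U$ because the output is then maximally mixed.
Under $p_a$, its mean is therefore within $1/64$ of $\frac18\E_u(-1)^{f_a(u)+f_{a'}(u)}$.
So the mean is at least $7/64$ when $a'=a$, and at most $2/64$ in every other case.
By Hoeffding's inequality and a union bound, $O(n)$ uses identify the channel, and hence all its eigenvalues.
We make no claim about the running time of this classical search.

For the lower bound, apply Eq.~\eqref{eq:info} to $K=\{x:\langle x,a\rangle=0\}$.
It gives $|\sum_x\zeta_a(x)\chi_a(x)|\le2\sqrt h$.
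The values of $\lambda_a$ for $p_a$ and $p_0$ thus differ by at least $1/64-\sqrt h/4>1/100$.
Estimating all eigenvalues to $\pm1/200$ therefore distinguishes $p_0$ from every other $p_a$.

For a general $K$, the sum of $\chi_ap_U$ over a coset $C$ is $\pm p_U(C)$ if $a$ commutes with all of $K$, and zero otherwise.
Hence
\begin{equation}
\KL(p_0^K\|p_a^K)\le\frac18\sum_C\frac{\zeta_a(C)^2}{p_*(C)}+\mathbf 1[\langle a,K\rangle=0]\le h+\mathbf 1[\langle a,K\rangle=0].
\end{equation}
The indicator has mean at most $2^{-d}\le h$ over nonzero $a$.
Lemma~\ref{le:test}(i) gives $N\ge1/(9h)$. \qed

\section{Noise-robust constant-depth protocols}\label{app:robust}

In this appendix we prove Theorem~\ref{th:robust}.
We use the same construction on blocks of $n_0=\lceil8r/\gamma\rceil$ qubits, where $r$ is now a constant depending only on $\gamma$.

\subsection{The block and the protocol}

\begin{lemma}\label{le:block}
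For all large enough $r$ there is a quadratic map $Q:\F^r\to\F^{n_0-r}$ with the following property.
Every subspace $J\subseteq\F^{n_0}$ with $\dim J\ge2r$ meets $V_{s(u),1}$ with probability at least $1/2$ over a uniform $u$.
\end{lemma}

\begin{proof}
We may assume $\dim J=2r$.
Take $Q$ from Lemma~\ref{le:collisions}, with $n_0$ in place of $n$, so that $\tau=O(r^{2/3}\gamma^{-1/3})$.
At most $2^{5\tau+15}+2^\tau$ shifts occur in collisions for $J$.
For large $r$ their total probability is at most $1/2$.
For any other shift, $A_s\cap J^\perp=\emptyset$.
Write $A_s=a_0+V_s^\perp$.
Then $a_0\notin V_s^\perp+J^\perp=(V_s\cap J)^\perp$, so some $v\in V_s\cap J$ has $v\cdot a_0=1$.
\end{proof}

Fix such $r$ and $Q$, and let $L=n/n_0$.
Call an error \emph{admissible} if its restriction to each block $j$ is $(0,u_j,v_j)$ with $v_j\in V_{s_j}$, where $s_j=s(u_j)$.
Define $t_j$ by $v_j\in V_{s_j,t_j}$.
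Given $u_j$, the bit $t_j$ is linear in $v_j$.
The \emph{record} of an admissible error is
\begin{equation}
\omega(x)=(u_1,t_1,\ldots,u_L,t_L)\in\F^{n'},\qquad n'=(n_0-r+1)L .
\end{equation}

Put $\alpha=r/(2n_0)$.
Choose a linear code $\mathcal C\subseteq\F^{n'}$ of codimension at most $\alpha L/2$ that corrects any $\rho n'$ bit flips, for a constant $\rho>0$.
Such codes exist for large $L$ by the Gilbert--Varshamov bound.
Expander codes~\cite{SS} can be used if efficient decoding is wanted.
Let $\mathcal E$ be the set of admissible errors with $\omega(x)\in\mathcal C$, and let $\eta=\rho/2$.

\begin{proof}[Proof of Theorem~\ref{th:robust}(A)]
Run steps 1--3 of Algorithm~1 on every block.
For a given error the blocks are in a product state.
By Eq.~\eqref{eq:phi}, a block that does not fail returns $u'=u_j$ and $y\cdot s(u')=t_j$ with certainty.
By the Chernoff bound, at most $\rho L$ blocks fail, except with probability $e^{-\eta L/3}$.
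Decoding $\mathcal C$ then recovers $\omega(x)$ exactly.
With high probability this happens in all $O(n)$ uses.
Hoeffding's inequality and a union bound over the $2^{n'}$ correlators finish the proof.
\end{proof}

\subsection{A lower bound for probes entangled across blocks}

Let $\mu=\bar q^{\otimes L}$.
Under $\mu$, the $u_j$ are uniform and each $v_j$ is uniform on $V_{s_j}$.
In particular, $\omega$ is uniform on $\F^{n'}$.

\begin{lemma}\label{le:guess}
If $x\sim\mu$ and $\dim K\ge\gamma n$, no function of $x+K$ equals $\omega(x)$ with probability above $2^{-\alpha L}$.
\end{lemma}

\begin{proof}
Let $G$ now be the space of errors with $w_j=0$ in every block.
Then $\dim(K\cap G)\ge\gamma n-rL\ge7rL$.
Let $K_0\subseteq\F^n$ be the space of pure $Z$ errors in $K$.

Suppose first that $\dim K_0<5rL$.
Then $K\cap G$ contains a subspace $K_1$ of dimension $2rL$ with no nonzero pure $Z$ error.
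Reveal $x+K_1$, which determines $x+K$.
The points of this coset have distinct values of $(u_1,\ldots,u_L)$, so a guess of $\omega$ is right for at most one of them.
There are $2^{(2n_0-3r)L}$ cosets in $G$, and each point has probability at most $2^{-(2n_0-2r)L}$.
The success probability is therefore at most $2^{-rL}\le2^{-\alpha L}$.

Suppose now that $\dim K_0\ge5rL$.
Reveal all the $u_j$ and the coset $v+K_0$, which again determine $x+K$.
Conditional on this information, $v$ is uniform on a coset of
\begin{equation}
J=K_0\cap(V_{s_1}\times\cdots\times V_{s_L}),\qquad \dim J\ge4rL .
\end{equation}
The best guess of $(t_1,\ldots,t_L)$ succeeds with probability $2^{-R}$, where $R$ is the rank of the linear map $v\mapsto(t_1,\ldots,t_L)$ on $J$.

To bound $R$, define
\begin{equation}
J_j=\{v_j:\ v\in K_0,\ \ v_i=0\ \text{for }i<j,\ \ v_i\in V_{s_i}\ \text{for }i>j\}.
\end{equation}
This subspace of $\F^{n_0}$ depends only on $u_{j+1},\ldots,u_L$.
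Filtering $J$ by its first nonzero block gives $\dim J=\sum_j\dim(J_j\cap V_{s_j})$.
Hence $\sum_j\dim J_j\ge4rL$.
Call $j$ \emph{large} if $\dim J_j\ge2r$.
Since $\dim J_j\le n_0$, there are always at least $2rL/n_0$ large indices.

Call $j$ a \emph{success} if $J_j$ meets $V_{s_j,1}$.
A success gives an element of $J$ with $t_1=\cdots=t_{j-1}=0$ and $t_j=1$.
So $R$ is at least the number of successes.
Now expose $u_L,u_{L-1},\ldots,u_1$ in turn.
Whether $j$ is large is known before $u_j$ is exposed.
By Lemma~\ref{le:block}, a large index is a success with conditional probability at least $1/2$.
Thus $2^{-\#\text{successes}}(4/3)^{\#\text{large}}$, counted over the exposed indices, is a supermartingale.
It follows that
\begin{equation}
\E 2^{-R}\le(3/4)^{2rL/n_0}\le2^{-\alpha L}.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:robust}(B)]
Let $p$ be $\mu$ conditioned on $\omega\in\mathcal C$.
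Then $p\le2^{\alpha L/2}\mu$.
By Lemma~\ref{le:guess}, under $p$ the record can be guessed from $x+K$ with probability at most $2^{-\alpha L/2}$.

For $a\notin\mathcal C^\perp$, put $p_a(x)=p(x)\big(1+\tfrac12(-1)^{a\cdot\omega(x)}\big)$.
Since $\omega$ is uniform on $\mathcal C$ under $p$, this is a distribution on $\mathcal E$.
The correlator $c_a$ equals $0$ for $p$ and $1/2$ for $p_a$.
A successful protocol therefore distinguishes $p$ from every $p_a$.

For a coset $C$ of $K$, let $b_a(C)=\E_p[(-1)^{a\cdot\omega}\mid C]$.
As $p_a\ge p/2$,
\begin{equation}
\KL(p^K\|p_a^K)\le\tfrac12\sum_Cp(C)\,b_a(C)^2 .
\end{equation}
By Parseval's identity, the average of $b_a(C)^2$ over all $a\in\F^{n'}$ is $\sum_\omega p(\omega\mid C)^2\le\max_\omega p(\omega\mid C)$.
Omitting $a\in\mathcal C^\perp$, where $b_a(C)^2=1$, cannot raise this average.
Hence $\E_a\KL(p^K\|p_a^K)\le2^{-\alpha L/2}$ whenever $\dim K\ge\gamma n$.
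Lemma~\ref{le:test}(i) gives $N=\Omega(2^{cn})$ with $c=\alpha/(2n_0)$.
\end{proof}

\end{document}
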